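\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Minimax Estimation of General On-Off Renewal Channels: Uniform, Random and Adaptive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radio that senses a channel only occasionally misses short busy and idle periods, and so misjudges how long these periods last. We determine how $m$ sensing times should be placed in a window of length $T$ when the on and off distributions are unknown, apart from bounds on their densities and second moments. The smallest possible worst-case mean squared error for the mean off duration is of order $1/T+\ln^2 m/m$. A fixed schedule that halves its sampling interval at regular stages attains this order, and no adaptive scheme improves on it. The same schedule estimates the on and off distribution functions at the optimal rate. We then find how much the usual schemes lose. Independent sampling intervals with the best possible distribution give $\ln^3 m/m$. At a fixed average sampling rate the circular $\beta$ ensemble gives $m^{-2/(4+\beta)}$, and uniform sensing does not converge. With the best sampling rate these become $m^{-(6+2\beta)/(8+3\beta)}$ and $m^{-2/3}$. All of these rates have matching upper and lower bounds.
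\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{secondary} user looking for spectrum opportunities needs to know how often a channel is idle and how long it stays idle. The first quantity is an average of sensing results. The second is harder to obtain, because the channel may change state any number of times between two samples. When samples are costly, their placement decides how well it can be learned.

Liang and Liu \cite{LL} posed this scheduling problem for an alternating renewal channel. For exponential on and off periods they found the best and worst sparse schedules in terms of Fisher information, the worst being uniform sensing. They compared random schedules numerically using the circular $\beta$ ensemble. Exponential sampling intervals did best, which they suggested might be due to the channel being exponential too. They expected random sensing to keep its advantage on other channels, but found the likelihood intractable there.

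Other work on this problem is mostly parametric. Brown, Solomon and Stephens \cite{BSS} compared sampling plans for the two-state Markov process, and Kim and Shin \cite{KS} applied maximum likelihood to uniformly sensed channels. Efficiency bounds for Markov channels appear in \cite{TTZ,Gabran}, and adaptive rules in \cite{Michel,BWK}. In network measurement, \cite{Sommers} estimated the mean duration of loss episodes from pairs and triples of probes at a single time scale. Duval \cite{Duval} obtained nonparametric rates for a different model, a renewal reward process observed on a regular grid.

Here we solve the scheduling problem, up to constant factors, without a parametric model. To our knowledge the optimal rate was not previously known for any of the classes of schemes below. Error refers to worst-case mean squared error with $m$ samples in a window of length $T$. The results are the following.
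\begin{itemize}
\item Every scheme, adaptive or not, has error at least of order $1/T+\ln^2m/m$ for the mean off duration. A fixed \emph{halving schedule} attains this order.
\item For $T\ge m$ the same schedule estimates the on and off distribution functions at each point with error $\ln^2m/m$, which is again optimal.
\item The best scheme with independent and identically distributed (i.i.d.) intervals has error of order $\ln^3m/m$. Hence no such scheme is optimal.
\item We find the order of the error of uniform sensing and of the circular $\beta$ ensemble for every window length. The ranking observed in \cite{LL} holds for general channels, but the whole family is suboptimal by a power of $m$.
\end{itemize}
Our estimator borrows the telescoping idea of multilevel Monte Carlo \cite{Heinrich,Giles}, where a squared logarithm also appears in the cost. The lower bounds apply Le Cam's two-point method \cite{Tsybakov} to channels built from the classical infinite-server queue \cite{Hall}.

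Section \ref{sec:model} gives the model and Section \ref{sec:est} the estimator. Section \ref{sec:best} finds the best scheme, Section \ref{sec:random} treats uniform and random sensing, and Section \ref{sec:concl} concludes. Two technical lemmas are proved in the appendices.

\section{The Channel Model}\label{sec:model}

The channel state $Z(t)\in\{0,1\}$ is a stationary, right-continuous alternating renewal process. Off periods $T_0$ and on periods $T_1$ are independent, with densities $f_0,f_1$ and distribution functions $F_0,F_1$. Fix a constant $L\ge128$.

\begin{condition}\label{cond}
For $z=0,1$ we have $f_z\le L$ and $E[T_z^2]\le L$.
\end{condition}

Any channel with bounded densities and finite variances satisfies this for some $L$. The cycle rate and the utilization are
\[
\nu=\frac1{E[T_0]+E[T_1]},\qquad u=\nu E[T_1].
\]
Condition \ref{cond} gives $1/(2L)\le E[T_z]\le\sqrt L$, so $1/(2\sqrt L)\le\nu\le L$.

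A \emph{sensing scheme} $\pi$ takes at most $m$ error-free samples $z_i=Z(t_i)$ at times $t_1<t_2<\cdots$. Each $t_i$ may depend on earlier samples and on independent randomization. The scheme is \emph{non-adaptive} if the times are independent of the channel. Its error is
\[
R(\pi)=\inf_{\hat\theta}\ \sup_{f_0,f_1}\ E\big[(\hat\theta-E[T_0])^2\big],
\]
where $\hat\theta$ is any function of the times and samples, and the supremum is over Condition \ref{cond}. By symmetry all results apply to on periods too.

We write $\Delta_i=t_{i+1}-t_i$ and $\bar x=\min\{x,1\}$. The number of transitions of $Z$ in an interval $W$ is $N(W)$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $L$ unless stated otherwise. Throughout, $T\ge1$ and $m$ exceeds a constant.

\section{Channel Estimation from Observed State Changes}\label{sec:est}

Since $E[T_0]=(1-u)/\nu$, it suffices to estimate $u$ and $\nu$. We always clip $\hat\nu$ to $[1/(2\sqrt L),L]$ and take $\hat\theta=(1-\hat u)/\hat\nu$. This estimate is bounded, and its error is at most $C$ times the sum of the errors of $\hat u$ and $\hat\nu$.

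Let $v_{zz'}(t)$ be the intensity of transitions into $z'$ at time $t>0$, given a transition into $z$ at time $0$. The $n$th transition after $0$ has density at most $L^nt^{n-1}/(n-1)!$, so
\begin{equation}\label{eq:v}
v_{z0}(t)+v_{z1}(t)\le Le^{Lt}.
\end{equation}
Joint intensities of transitions are sums of products of $\nu$ and these functions. Those of any fixed order are therefore bounded on windows of bounded length.

Put $D_i=\ind\{z_i\ne z_{i+1}\}$. For a fixed schedule we have $E[D_i]=p(\Delta_i)$ and $E[D_iD_{i+1}]=q(\Delta_i,\Delta_{i+1})$, where
\[
p(x)=P\{Z(0)\ne Z(x)\},\qquad q(x,y)=P\{Z(0)\ne Z(x)\ne Z(x+y)\}.
\]

\begin{lem}\label{lem:mean}
There is a $C$-Lipschitz function $K$ on $[0,2]$ with $K(0)=0$ such that, for $0\le x,y\le1$,
\begin{align}
2q(x,y)&=p(x)+p(y)-p(x+y),\label{eq:pq}\\
q(x,y)&=\int_0^x[K(s+y)-K(s)]\,ds,\qquad p'(y)=2\nu-2K(y).\label{eq:K}
\end{align}
In particular $p(x)=2\nu x+O(x^2)$ and $q(x,y)=xK(y)+O(x^2)$.
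\end{lem}

\begin{IEEEproof}
Let $D,D'$ indicate a change of state across $[0,x]$ and across $[x,x+y]$. Then $D+D'-2DD'$ indicates a change across $[0,x+y]$, which gives (\ref{eq:pq}).

We also have $DD'=-(Z(x)-Z(0))(Z(x+y)-Z(x))$. Each factor is a signed count of transitions. Taking expectations gives the formula for $q$, with
\[
K(t)=\nu\int_0^t(v_{01}+v_{10}-v_{00}-v_{11})(s)\,ds,
\]
which is Lipschitz by (\ref{eq:v}).

With $N=N([0,x])$ we have $0\le N-D\le N(N-1)$, so $p(x)=2\nu x+O(x^2)$. Dividing (\ref{eq:pq}) by $x$ and letting $x\to0$ gives $p'$.
\end{IEEEproof}

The next lemma shows that local statistics have variances of the same order as if they were independent. Its proof is in Appendix \ref{app:var}. To \emph{freeze} a path outside an interval means to keep it on that interval and extend it by its end values. For a function $\xi$ of the path, let $\xi^*$ be the supremum of $|\xi|$ over all frozen versions of the path.

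\begin{lem}\label{lem:var}
(a) Let $W_1,\dots,W_n$ be bounded intervals, each meeting at most $M$ of them. Let $\xi_i$ be a function of the path on $W_i$ that vanishes on constant paths. Then
\[
\Var\Big[\sum_i\xi_i\Big]\le CM\sum_iE\big[N(W_i)(\xi_i^*)^2\big].
\]
(b) The average of $n$ samples at fixed times at least $1$ apart has mean $u$ and variance at most $C/n$.
\end{lem}

Write $N_i=N([t_i,t_{i+1}])$. For $\xi=D_i$ the expectation in (a) is at most $E[N_i]=2\nu\Delta_i$. For $\xi=D_iD_{i+1}$ we have $\xi^*\le\ind\{N_iN_{i+1}\ge1\}$, so it is at most $2E[N_iN_{i+1}]$. Thus, for a fixed schedule and sums involving only intervals of length at most $1$,
\begin{equation}\label{eq:var}
\Var\Big[\sum_ic_iD_i\Big]\le C\sum_ic_i^2\Delta_i,\qquad
\Var\Big[\sum_ic_iD_iD_{i+1}\Big]\le C\sum_ic_i^2\Delta_i\Delta_{i+1}.
\end{equation}

We can now define the estimator. Fix $\tau_0\le1$ and put $\tau_j=2^{-j}\tau_0$ for $1\le j\le J$. Let
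\[
\mathcal I_0=\{i:\Delta_i=\tau_0\},\qquad \mathcal I_j=\{i:\Delta_i=\Delta_{i+1}=\tau_j\}\quad(j\ge1),
\]
and let $n_j=|\mathcal I_j|$. Set
\begin{equation}\label{eq:est}
\hat\nu=\frac1{2n_0\tau_0}\sum_{i\in\mathcal I_0}D_i+\sum_{j=1}^J\frac1{2n_j\tau_j}\sum_{i\in\mathcal I_j}D_iD_{i+1}.
\end{equation}
Let $\hat u$ be the average of $z_i$ over every $\lceil1/\tau_0\rceil$th index of $\mathcal I_0$, starting with the first.

\begin{lem}\label{lem:est}
For a fixed schedule with all $n_j\ge1$, this estimator has error at most
\[
C\Big(\tau_J^2+\frac1{n_0\tau_0}+\sum_{j=1}^J\frac1{n_j}\Big).
\]
\end{lem}

\begin{IEEEproof}
By (\ref{eq:pq}),
\[
\frac{q(\tau_j,\tau_j)}{2\tau_j}=\frac{p(\tau_j)}{2\tau_j}-\frac{p(\tau_{j-1})}{2\tau_{j-1}}.
\]
So the mean of (\ref{eq:est}) telescopes to $p(\tau_J)/(2\tau_J)=\nu+O(\tau_J)$. Its variance is bounded by (\ref{eq:var}). Finally, $\hat u$ averages at least $n_0\tau_0/2$ samples that are at least $1$ apart, so Lemma \ref{lem:var}(b) applies.
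\end{IEEEproof}

\section{The Best Sensing Scheme}\label{sec:best}

\subsection{An intuitive explanation}

Periods of length about $\tau$ can account for a fraction $\tau$ of all transitions. To recognize one, we need a sample inside it and a sample close by on each side. Three samples spaced $\tau$ apart succeed with probability about $\tau^2$, and a success must be given weight $1/\tau$. The resulting variance is of order one, whatever $\tau$ is.

Each octave of period lengths therefore costs the same number of samples. An accuracy near $m^{-1/2}$ requires about $\ln m$ octaves. Each receives about $m/\ln m$ samples, and their variances add up to $\ln^2m/m$. We first prove that no scheme can avoid this cost.

\subsection{Burst channels and preliminaries}

A \emph{perturbation} is a function $\varphi$ supported in $[0,1]$ with $|\varphi|\le1/32$. Put
\[
\lambda(\ell)=\tfrac14e^{-\ell}+\varphi(\ell),\qquad \Lambda=\int_0^\infty\lambda(\ell)\,d\ell.
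\]
Let \emph{bursts} $[x,x+\ell)$ form a Poisson process with intensity $\lambda(\ell)\,dx\,d\ell$. Set $Z(t)=1$ if some burst covers $t$, and $Z(t)=0$ otherwise. This is the busy indicator of an $M/G/\infty$ queue. It is a stationary alternating renewal process whose off periods are exponential with mean $1/\Lambda$ \cite{Hall}.

For a given scheme, let $\KL(\varphi)$ be the Kullback--Leibler divergence of the law of the data under $\varphi$ from its law under $\varphi=0$. Revealing extra data can only increase it. We will also use that the divergence of a Poisson process of intensity $\mu$ from one of intensity $\mu_0$ is
\begin{equation}\label{eq:poisson}
\int\Big(\mu\ln\frac\mu{\mu_0}-\mu+\mu_0\Big)\le\int\frac{(\mu-\mu_0)^2}{\mu_0}.
\end{equation}

\begin{lem}\label{lem:two}
Every burst channel satisfies Condition \ref{cond}. For every scheme and every perturbation,
\[
R(\pi)\ge\frac1{16}e^{-\KL(\varphi)}\Big(\int\varphi\Big)^2.
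\]
\end{lem}

\begin{IEEEproof}
We have $\frac18e^{-\ell}\le\lambda(\ell)\le\frac38e^{-\ell}$. Hence $\frac18\le\Lambda\le\frac38$, $f_0\le1$ and $E[T_0^2]\le128$.

An on period starting at $0$ ends where either its first burst or a later burst ends. So $f_1(t)\le\lambda(t)/\Lambda+\Lambda\le4$. If the period lasts beyond $t$, then $t$ is covered by the first burst or by one that arrived while the period was in progress. Therefore
\[
P\{T_1>t\}\le3e^{-t}+\tfrac38\int_0^te^{-(t-x)}P\{T_1>x\}\,dx.
\]
Gronwall's inequality gives $P\{T_1>t\}\le3e^{-5t/8}$, so $E[T_1^2]\le16$.

The mean off durations under $\varphi$ and under $0$ differ by at least $|\int\varphi|$. Any test between two laws with divergence $\KL$ errs with probability at least $e^{-\KL}/4$ under one of them \cite[Thm.~2.2]{Tsybakov}. Apply this to the test that picks the mean nearer to $\hat\theta$.
\end{IEEEproof}

\subsection{A tight lower bound on the error}

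\begin{thm}\label{thm:lower}
Every scheme with at most $m$ samples in $[0,T]$, adaptive or not, satisfies
\[
R(\pi)\ge c\Big(\frac1T+\frac{\ln^2m}m\Big).
\]
\end{thm}

\begin{IEEEproof}
First take $\varphi=\ind_{[0,1]}/(32\sqrt T)$ and reveal all bursts that meet $[0,T]$. By (\ref{eq:poisson}), $\KL(\varphi)\le C(T+1)/T\le C$. Lemma \ref{lem:two} gives $R(\pi)\ge c/T$.

Next put $\epsilon=m^{-1/2}$ and take
\[
\varphi(\ell)=\frac{\epsilon}{32\ell}\,\ind\{\epsilon\le\ell\le1\},\qquad\text{so that}\qquad\int\varphi=\frac{\ln m}{64\sqrt m}.
\]
Condition on the scheme's randomization and set $t_0=-\infty$. At step $i$ reveal the set $Y_i$ of remaining lengths, at time $t_i$, of the bursts that start in $(t_{i-1},t_i]$ and cover $t_i$. Their starting times stay hidden. The sets $Y_1,\dots,Y_i$ determine $z_1,\dots,z_i$, and hence $t_{i+1}$.

Order the bursts by starting time. Then $t_{i-1}$ is a stopping time, and $t_i$ is known at that time. By the strong Markov property, given $Y_1,\dots,Y_{i-1}$, the set $Y_i$ is a Poisson process on $y>0$ with intensity
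\[
\int_0^a\lambda(x+y)\,dx,\qquad a=t_i-t_{i-1}.
\]
Under $\varphi=0$ this equals $\frac14(1-e^{-a})e^{-y}$, which is at least $c\bar a$ for $y\le1$. The perturbation adds at most $\epsilon\ln(1+\bar a/y)$ for $y\le1$, and nothing for $y>1$. By (\ref{eq:poisson}) the conditional divergence of $Y_i$ is at most
\[
\frac{C\epsilon^2}{\bar a}\int_0^\infty\ln^2\Big(1+\frac{\bar a}y\Big)dy
=C\epsilon^2\int_0^\infty\ln^2\Big(1+\frac1y\Big)dy .
\]
The last integral is finite and does not depend on $a$. The chain rule gives $\KL(\varphi)\le Cm\epsilon^2=C$. Lemma \ref{lem:two} then gives $R(\pi)\ge c\ln^2m/m$.
\end{IEEEproof}

The perturbation adds the same rate of bursts in every octave. A sample gains information mainly about octaves near its own interval, and that interval must be chosen before the bursts inside it begin.

\subsection{A tight upper bound on the error}

Let
\[
J=\lceil\tfrac12\log_2m\rceil,\qquad n=\Big\lfloor\frac{m-1}{J+1}\Big\rfloor,\qquad\tau_0=\min\Big\{1,\frac T{2n}\Big\}.
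\]
The \emph{halving schedule} starts at time $0$ and consists of runs $j=0,\dots,J$. Run $j$ has $n$ consecutive intervals of length $\tau_j=2^{-j}\tau_0$. The schedule uses at most $m$ samples and ends before $2n\tau_0\le T$. It does not depend on the channel or on $L$.

\begin{thm}\label{thm:upper}
The halving schedule with the estimator (\ref{eq:est}) has error at most $C(1/T+\ln^2m/m)$. Consequently, over all schemes with at most $m$ samples in $[0,T]$,
\[
\inf_\pi R(\pi)\asymp\frac1T+\frac{\ln^2m}m .
\]
\end{thm}

\begin{IEEEproof}
We have $n_j\ge n-1$, $n_0\tau_0=\min\{n,T/2\}$ and $\tau_J^2\le1/m$. Lemma \ref{lem:est} gives the upper bound and Theorem \ref{thm:lower} the lower bound.
\end{IEEEproof}

Thus neither randomization nor adaptation can improve on a fixed schedule by more than a constant factor.

\subsection{Estimating the on and off distributions}

The same samples give more than the means.

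\begin{thm}\label{thm:cdf}
Fix $t>0$ and let $T\ge m$. The smallest worst-case mean squared error for $F_0(t)$, over all schemes and estimators, is of order $\ln^2m/m$. The halving schedule attains it. Here constants may also depend on $t$.
\end{thm}

\begin{IEEEproof}
A burst channel has $F_0(t)=1-e^{-\Lambda t}$, so a perturbation changes $F_0(t)$ by at least $c|\int\varphi|$. The proof of Theorem \ref{thm:lower} therefore gives the lower bound.

For the upper bound note that $\tau_j=2^{-j}$. Fix $s$, and let $W=[s,s+t+2]$. Let $G$ count the off periods longer than $t$ that begin in $(s,s+1]$, so that $E[G]=\nu(1-F_0(t))$. For $\tau=2^{-j}$, let $G_\tau$ count the points $x\in\{s,s+\tau,\dots,s+1-\tau\}$ with
\[
Z(x)=1,\qquad Z(x+k\tau)=0\quad\text{for }1\le k\le\lceil t/\tau\rceil.
\]
Both counts are at most $N(W)$.

Call a path \emph{$\tau$-clean} if no two transitions in $W$ are at a distance in $[0,\tau]\cup[t-\tau,t+\tau]$. On such a path each grid cell holds at most one transition. An off period counted by $G$ is then longer than $t+\tau$, so it is counted by $G_\tau$. A pattern counted by $G_\tau$ comes from a single off period longer than $t-\tau$, and hence longer than $t$. So $G_\tau=G$ on $\tau$-clean paths.

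Bound the indicator of not being clean by the number of offending pairs of transitions. The bounded joint intensities give
\begin{equation}\label{eq:clean}
E\big[N(W)^3\ind\{\text{not $\tau$-clean}\}\big]\le C\tau.
\end{equation}
In particular $E[G_\tau]=E[G]+O(\tau)$.

In run $j$ take the first $\lfloor n\tau_j/2\rfloor$ unit blocks. Their windows lie inside the run, since $n\tau_J\ge c\sqrt m/\ln m$. Average $\xi=G_1$ over the blocks of run $0$, and $\xi=G_{\tau_j}-G_{2\tau_j}$ over those of run $j\ge1$. These are functions of the samples. Let $\hat G$ be the sum of the $J+1$ averages. Its mean telescopes to $E[G]+O(\tau_J)$.

Freezing only removes transitions, so it preserves cleanliness. For $j\ge1$ this gives $\xi^*\le N(W)\ind\{\text{not $2\tau_j$-clean}\}$, while $\xi^*\le1$ for $j=0$. By Lemma \ref{lem:var}(a) and (\ref{eq:clean}),
\[
\Var[\hat G]\le C\sum_{j=0}^J\frac{\tau_j}{n\tau_j}\le\frac{C\ln^2m}m.
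\]
With Theorem \ref{thm:upper}, the estimate $1-\hat G/\hat\nu$ has the required error.
\end{IEEEproof}

\section{Uniform and Random Sensing}\label{sec:random}

\subsection{The divergence under a non-adaptive scheme}

The times $t_1,\dots,t_m$ cut the line into cells $I_0,\dots,I_m$ of lengths $\Delta_0,\dots,\Delta_m$, where $\Delta_0=\Delta_m=\infty$. For $i<k$ let $s_{ik}=t_k-t_{i+1}$ be the distance between $I_i$ and $I_k$. Put
\[
\varphi_{ik}=\int_{I_i}\int_{I_k}\varphi(y-x)\,dy\,dx,\qquad
\kappa_\eta(x)=\min\{\bar x/\eta,\ \eta/\bar x\}\quad(0<\eta\le1).
\]
The function $\kappa_\eta$ measures how close an interval is to the scale $\eta$.

\begin{lem}\label{lem:kl}
For a non-adaptive scheme and any perturbation,
\begin{equation}\label{eq:kl}
\KL(\varphi)\le C\,E\sum_{i<k}\frac{\varphi_{ik}^2}{\bar\Delta_i\bar\Delta_k}.
\end{equation}
For any function with $|\varphi|\le\ind_{[0,\eta]}$,
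\begin{equation}\label{eq:scale}
\frac{|\varphi_{ik}|}{\sqrt{\bar\Delta_i\bar\Delta_k}}\le\eta\sqrt{\kappa_\eta(\Delta_i)\kappa_\eta(\Delta_k)}\ \ind\{s_{ik}<\eta\}.
\end{equation}
For each $i$,
\begin{equation}\label{eq:sum}
\sum_{k>i}\min\{1,\Delta_k/\eta\}\,\ind\{s_{ik}<\eta\}\le2,
\end{equation}
and the same holds for the cells to the left of a given cell.
\end{lem}

\begin{IEEEproof}
Condition on the schedule. The samples are determined by the numbers of bursts that start in $I_i$ and end in $I_k$, for $i<k$. These are independent Poisson variables. Under $\varphi=0$ their means are
\[
\tfrac14(1-e^{-\Delta_i})(1-e^{-\Delta_k})e^{-s_{ik}}.
\]
The perturbation adds $\varphi_{ik}$, which vanishes if $s_{ik}\ge1$. So (\ref{eq:poisson}) gives (\ref{eq:kl}).

If $|\varphi|\le\ind_{[0,\eta]}$, then $|\varphi_{ik}|\le\min\{\Delta_i,\eta\}\min\{\Delta_k,\eta\}\ind\{s_{ik}<\eta\}$, which is (\ref{eq:scale}). In (\ref{eq:sum}), the contributing cells other than the last have total length less than $\eta$.
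\end{IEEEproof}

\subsection{Independent sampling intervals}

We allow any interval distribution on $(0,\infty)$, possibly depending on $m$, and place no limit on the window.

\begin{thm}\label{thm:iid}
Over schemes with $m$ samples and i.i.d.\ intervals, $\inf_\pi R(\pi)\asymp\ln^3m/m$. This order is attained by intervals drawn uniformly from $\{1,2^{-1},\dots,2^{-J}\}$, where $J=\lceil\frac12\log_2m\rceil$.
\end{thm}

\begin{IEEEproof}
\emph{Upper bound.} Take $\tau_0=1$. Each count $n_j$ has mean at least $(m-2)/(J+1)^2$ and variance at most three times its mean. By Chebyshev's inequality, all of them exceed half their means except with probability $CJ^3/m$. On that event Lemma \ref{lem:est} gives error at most $CJ^3/m$. Otherwise output a constant.

\emph{Lower bound.} Now let $J=\lfloor\frac14\log_2m\rfloor$. Write $\kappa_j$ for $\kappa_\eta$ with $\eta=2^{-j}$, $1\le j\le J$. Define
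\[
\mu_j=E[\kappa_j(\Delta_1)],\qquad M_j=\sum_{r=1}^j\mu_r,\qquad
\sigma_j=\sum_{r=j}^J2^{-(r-j)/4}\frac{\mu_r}{\sqrt{M_r}}.
\]
Summing geometric series gives $\sum_{r\le l}\kappa_r(x)\le4\min\{1,2^lx\}$. Hence $M_J\le4$. Taking expectations in (\ref{eq:sum}) and using independence, we also get
\begin{equation}\label{eq:ren}
\sum_{k=i+1}^{m-1}P\{s_{ik}<2^{-l}\}\le8/M_l.
\end{equation}
Since $\mu_r/\sqrt{M_r}\le2(\sqrt{M_r}-\sqrt{M_{r-1}})$, we have $\sum_j\sigma_j\le C$. So there is a set $\mathcal J$ of at least $J/2$ indices on which $\sigma_j\le C/J$.

We perturb only these octaves:
\[
\varphi=\frac\epsilon{64}\sum_{j\in\mathcal J}2^j\,\ind_{[0,2^{-j}]},\qquad\epsilon=\sqrt{J/m}.
\]
Then $\varphi\le\epsilon2^J/32\le1/32$ and $\int\varphi\ge\epsilon J/128$. By Lemma \ref{lem:two} it remains to show $\KL(\varphi)\le C$.

Put $\kappa_{jl}=\sqrt{\kappa_j\kappa_l}$. Apply (\ref{eq:scale}) to each term of $\varphi$ and expand the square in (\ref{eq:kl}). This gives
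\begin{equation}\label{eq:cross}
\KL(\varphi)\le C\epsilon^2\sum_{j\in\mathcal J}\sum_{l=j}^J\ E\sum_{i<k}\kappa_{jl}(\Delta_i)\kappa_{jl}(\Delta_k)\ind\{s_{ik}<2^{-l}\}.
\end{equation}
The function $2^{(l-j)/2}\kappa_{jl}(x)$ equals $\kappa_l(x)$ for $x\le2^{-l}$, equals $\kappa_j(x)$ for $x\ge2^{-j}$, and equals $1$ in between. Consequently
\[
\kappa_{jl}(x)\le\min\{1,2^lx\},\qquad\kappa_{jl}(x)\le2\cdot2^{-(l-j)/2}\sum_{r=j}^l\kappa_r(x).
\]
Since $\kappa_{jl}(\infty)=2^{-(j+l)/2}$, the first bound and (\ref{eq:sum}) show that pairs with $i=0$ or $k=m$ contribute at most $C\epsilon^2$ to (\ref{eq:cross}).

For the other pairs, $\Delta_i$, $\Delta_k$ and $s_{ik}$ are independent. By the second bound and (\ref{eq:ren}), their part of the inner expectation is at most
\[
Cm\,2^{-(l-j)}\frac{(\sum_{r=j}^l\mu_r)^2}{M_l}
\le Cm\,2^{-(l-j)}\Big(\sum_{r=j}^l\frac{\mu_r}{\sqrt{M_r}}\Big)^2
\le Cm\,2^{-(l-j)/2}\sigma_j^2 .
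\]
Summing over $l\ge j$ and $j\in\mathcal J$ gives $\KL(\varphi)\le C\epsilon^2(1+m/J)\le C$.
\end{IEEEproof}

The extra logarithm arises because two consecutive independent intervals rarely fall in the same octave.

\subsection{Circular $\beta$ ensemble}

Put $h=T/m$. For $0<\beta<\infty$ the scheme $\pi_\beta$ of \cite{LL} draws $0\le t_1<\dots<t_m<T$ with density proportional to
\[
\prod_{i<k}\sin^\beta\frac{\pi(t_k-t_i)}T .
\]
Let $\pi_\infty$ be uniform sensing with interval $h$, and let $\pi_0$ use i.i.d.\ exponential intervals with mean $h$. Both start at time $0$. In this subsection constants may also depend on $\beta$.

For $\beta<\infty$, let $\rho_1(x)$ be the intensity of the finite lengths $\Delta_i$, so that $E\sum_i\phi(\Delta_i)=\int\phi\rho_1$. Let $\rho_2(x,y)$ be the intensity of the finite pairs $(\Delta_i,\Delta_{i+1})$. The next lemma is proved in Appendix \ref{app:beta}.

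\begin{lem}\label{lem:beta}
Let $0\le\beta<\infty$ and $0<x,y\le h/32$.

(a) We have
\[
\rho_1(x)\asymp\frac mh\Big(\frac xh\Big)^\beta,\qquad
\rho_2(x,y)\asymp\frac m{h^2}\Big(\frac{xy(x+y)}{h^3}\Big)^\beta.
\]

(b) Both functions are locally Lipschitz there. The derivatives $x\partial_x\ln\rho_1$, $x\partial_x\ln\rho_2$ and $y\partial_y\ln\rho_2$ are at most $C$ in absolute value.

(c) For Lipschitz $\phi$ of compact support,
\[
\Var\Big[\sum_i\phi(\Delta_i,\Delta_{i+1})\Big]\le C\iint\big[\phi^2+(x\partial_x\phi)^2+(y\partial_y\phi)^2\big]\rho_2 .
\]
The same holds for functions of one interval, with $\rho_1$.
\end{lem}

\begin{thm}\label{thm:beta}
Let $\delta=(h^{1+\beta}\bar h/m)^{1/(4+\beta)}$ for $\beta<\infty$, and $\delta=h$ for $\beta=\infty$. For $0<\beta\le\infty$,
\[
R(\pi_\beta)\asymp\min\Big\{1,\ \frac1T+\delta^2\Big\}.
\]
For $\beta=0$ the upper bound holds as stated, and the lower bound holds after division by $\sqrt{\ln m}$.
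\end{thm}

\begin{IEEEproof}
\emph{Lower bound.} Theorem \ref{thm:lower} gives the term $1/T$. For $\pi_0$ its proof applies given the schedule, because $E[t_m]\le T$.

If $h<\min\{\delta,1\}$ and $\beta<\infty$, then $\delta^{4+\beta}\le\delta^{2+\beta}/m$, so $\delta^2\le1/m\le1/T$. It is therefore enough to prove a lower bound of order $\eta^2$, where
\[
\eta=\tfrac1{32}\min\{\delta,\bar h\}\quad(\beta>0),\qquad
\eta=\tfrac1{32}\min\{\delta,\bar h\}(\ln m)^{-1/4}\quad(\beta=0).
\]

Take $\varphi(\ell)=\frac1{64}(2-3\ell/\eta)\ind\{0\le\ell\le\eta\}$. Then $\int\varphi=\eta/128$ and $\int\ell\varphi(\ell)\,d\ell=0$. The second identity gives $\varphi_{i,i+1}=0$ when both cells have length at least $\eta$. So $\varphi_{ik}\ne0$ requires either $\Delta_{i+1}<\eta$, or $k=i+1$ and $\Delta_i<\eta$. Lemma \ref{lem:kl} now yields
\begin{equation}\label{eq:single}
\KL(\varphi)\le C\eta^2\,E\sum_{i=1}^{m-1}\ind\{\Delta_i<\eta\}\big[\kappa_\eta(\Delta_{i-1})+\kappa_\eta(\Delta_{i+1})\big].
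\end{equation}
For uniform sensing this is zero.

Let $\beta<\infty$. By Lemma \ref{lem:beta}(a), the expected number of intervals shorter than $\eta$ is at most $Cm(\eta/h)^{1+\beta}$. A neighbor longer than $h/32$ has $\kappa_\eta\le C\eta/\bar h$. Using $\rho_2$ for shorter neighbors, the expectation in (\ref{eq:single}) is at most
\[
Cm\Big(\frac\eta h\Big)^{1+\beta}\Big[\frac\eta{\bar h}+\int_0^h\kappa_\eta(y)\Big(\frac yh\Big)^\beta\frac{dy}h\Big].
\]
For $\beta>0$ the bracket is at most $C\eta/\bar h$, since $\kappa_\eta(y)\le\eta(1+1/y)$. Thus $\KL(\varphi)\le C(\eta/\delta)^{4+\beta}\le C$. For $\beta=0$ there is an extra factor $1+\ln(\bar h/\eta)\le C\ln m$, which the smaller $\eta$ absorbs. Lemma \ref{lem:two} gives $R\ge c\eta^2$.

\emph{Upper bound.} We may assume $\delta\le1$. Uniform sensing is then the case $J=0$, $\tau_0=h$ of Lemma \ref{lem:est}. So let $\beta<\infty$. Fix a smooth probability density $\zeta$ supported in $[\frac12,1]$, and put $\zeta_a(x)=\zeta(x/a)/a$.

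By Lemma \ref{lem:beta}, the sum $\sum_i\zeta(32\Delta_i/h)$ has mean at least $cm$ and variance at most $Cm$. Except with probability $C/m$, there are therefore at least $cm$ intervals of length at least $h/64$. Their left ends include $cm\bar h$ times that are at least $1$ apart. By Lemma \ref{lem:var}(b) we can estimate $u$ with error $C/(m\bar h)\le C(1/T+\delta^2)$.

To estimate $\nu$, put $n(x)=m(x/h)^{1+\beta}$. For $b\le\bar h/32$ define
\[
A=\sum_i\psi_1(\Delta_i)D_i,\qquad\psi_1(x)=-\frac{\zeta_b'(x)}{2\rho_1(x)}.
\]
Integration by parts and Lemma \ref{lem:mean} give $E[A]=\frac12\int\zeta_bp'=\nu-\int\zeta_bK$.

The expected number of intervals in $[b/2,b]$ is at most $Cn(b)$, and $|\psi_1|+|x\psi_1'|\le C/(b\,n(b))$. By (\ref{eq:var}), the variance of $A$ given the schedule has mean at most $C/(b\,n(b))$. The conditional mean $\sum_i\psi_1(\Delta_i)p(\Delta_i)$ has variance at most $C/n(b)$ by Lemma \ref{lem:beta}(c). Hence
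\begin{equation}\label{eq:A}
E[A]=\nu+O(b),\qquad\Var[A]\le\frac C{b\,n(b)}.
\end{equation}
There are three cases.

If $h\le\delta$, take $\hat\nu=A$ with $b=h/32$. The error is at most $C(\delta^2+1/T)$.

If $h\ge1$, take $\hat\nu=A$ with $b=\delta/32$. Here $\delta\,n(\delta)=\delta^{-2}$, so the error is at most $C\delta^2$.

If $\delta<h<1$, take $b=h/32$ and $a=\delta/32$, and correct the bias of $A$ by adding
\[
B=\sum_i\psi_2(\Delta_i,\Delta_{i+1})D_iD_{i+1},\qquad\psi_2(x,y)=\frac{\zeta_a(x)\zeta_b(y)}{x\,\rho_2(x,y)}.
\]
Lemma \ref{lem:mean} gives $E[B]=\int\zeta_bK+O(a)$, so $E[A+B]=\nu+O(\delta)$. The expected number of pairs in $[a/2,a]\times[b/2,b]$ is at most $Cn(a)$, and
\[
|\psi_2|+|x\partial_x\psi_2|+|y\partial_y\psi_2|\le\frac C{a\,n(a)}.
\]
By (\ref{eq:K}), $q$, $x\partial_xq$ and $y\partial_yq$ are all $O(xy)$. As before, (\ref{eq:var}) and Lemma \ref{lem:beta}(c) give
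\[
\Var[B]\le\frac{Cb}{a\,n(a)}+\frac{Cb^2}{n(a)}\le\frac{Ch^{2+\beta}}{m\,\delta^{2+\beta}}=C\delta^2.
\]
By (\ref{eq:A}), $\Var[A]\le C/T$. So $\hat\nu=A+B$ has the required error.
\end{IEEEproof}

For uniform sensing the proof gives more than a rate. At every interval $h$ there are two channels with different mean off durations whose samples have exactly the same law.

\subsection{A comparison between the sensing schemes}

For $\beta<\infty$ the two terms in Theorem \ref{thm:beta} balance at $h=m^{-(2+\beta)/(8+3\beta)}$. For uniform sensing they balance at $h=m^{-1/3}$. Table \ref{tab} collects the resulting errors, along with those in the sparse regime of a fixed average interval.

\begin{table}[h]
\caption{Order of the worst-case mean squared error for $E[T_0]$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Scheme & $T=hm$, fixed $h\ge1$ & Best $T$\\ \hline
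Uniform & $1$ & $m^{-2/3}$\\
Circular $\beta$ ensemble & $m^{-2/(4+\beta)}$ & $m^{-(6+2\beta)/(8+3\beta)}$\\
Exponential intervals (within $\sqrt{\ln m}$) & $m^{-1/2}$ & $m^{-3/4}$\\
Best i.i.d.\ intervals & $\ln^3m/m$ & $\ln^3m/m$\\
Halving schedule & $\ln^2m/m$ & $\ln^2m/m$\\
Best adaptive scheme & $\ln^2m/m$ & $\ln^2m/m$\\ \hline
\end{tabular}
\end{table}

In both columns the rate worsens strictly as $\beta$ grows. So the advantage of exponential intervals within this family does not depend on an exponential channel. It comes from the number of closely spaced samples. Even exponential intervals supply too few of these.

\section{Conclusion}\label{sec:concl}

We determined the order of the best possible error in estimating the mean period lengths of a general on-off renewal channel from $m$ samples. A schedule that divides its samples equally among octaves of intervals is optimal, even against adaptive schemes, and it also recovers the period distributions. I.i.d.\ intervals lose one logarithm at best. Uniform sensing, exponential intervals and the circular $\beta$ ensemble lose a power of $m$. We have not determined the sharp constants, and our bounds for exponential intervals differ by $\sqrt{\ln m}$. As in \cite{LL}, samples are assumed instantaneous and error-free.

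\appendices

\section{Proof of Lemma \ref{lem:var}}\label{app:var}

For compactly supported $\alpha,\gamma\in L^2(\mathbb R)$ put
\[
\langle\alpha,\gamma\rangle_{zz'}=\iint_{x<y}\alpha(x)\,[v_{zz'}(y-x)-\nu]\,\gamma(y)\,dx\,dy .
\]
We first show that
\begin{equation}\label{eq:op}
|\langle\alpha,\gamma\rangle_{zz'}|\le C\|\alpha\|_2\|\gamma\|_2 .
\end{equation}
Let a tilde denote the Laplace transform, and put $\tilde f=\tilde f_0\tilde f_1$. Then $\tilde v_{zz}=\tilde f/(1-\tilde f)$ and $\tilde v_{z,1-z}=\tilde f_z/(1-\tilde f)$. It suffices to bound $\tilde v_{zz'}(s)-\nu/s$ uniformly for $s=\sigma+\mathrm i\omega$ with small $\sigma>0$. Plancherel's theorem then gives (\ref{eq:op}) for the kernel damped by $e^{-\sigma(y-x)}$, and we let $\sigma\to0$.

Condition \ref{cond} gives $1-\tilde f(s)=s/\nu+O(|s|^2)$ and $\tilde f_z(s)=1+O(|s|)$. Hence $\tilde v_{zz'}(s)=\nu/s+O(1)$ for $|s|\le s_0$, where $s_0$ depends only on $L$.

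If $|s|>s_0$ and $\sigma\le s_0/2$, then $|\omega|\ge s_0/2$. The cycle length $T_0+T_1$ has density at most $L$, and it is at most $4\sqrt L$ with probability at least $1/2$. For a small constant $c$, the set $\{t\in[0,4\sqrt L]:\cos\omega t>1-c\}$ has measure at most $1/(4L)$ for all such $\omega$. So $\operatorname{Re}(1-\tilde f(s))\ge c/4$, and both $\tilde v_{zz'}(s)$ and $\nu/s$ are bounded. This proves (\ref{eq:op}).

\emph{Part (a).} Put $V_i=E[N(W_i)(\xi_i^*)^2]$, so that $E[\xi_i^2]\le V_i$. For a transition $x$ in $W_i$, let $A_i(x)$ be the value of $\xi_i$ on the path stopped just after $x$, minus its value on the path stopped just before $x$. Define $B_i(y)$ in the same way with time reversed. Since $\xi_i$ vanishes on constant paths, telescoping over the transitions in $W_i$ gives
\[
\xi_i=\sum_xA_i(x)=\sum_yB_i(y).
\]
Here $A_i(x)$ depends only on the path up to $x$, and $B_i(y)$ only on the path from $y$ on. Both are at most $2\xi_i^*$ in absolute value.

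Let $\alpha_{iz}(x)$ be the mean of $A_i(x)$ given a transition into $z$ at $x$. Define $\gamma_{iz}(y)$ from $B_i(y)$ likewise, and set both to zero outside $W_i$. Transitions into each state have intensity $\nu$. Campbell's formula and Jensen's inequality give
\[
E[\xi_i]=\nu\sum_z\int\alpha_{iz}=\nu\sum_z\int\gamma_{iz},\qquad
\|\alpha_{iz}\|_2^2+\|\gamma_{iz}\|_2^2\le CV_i .
\]
Put $Q_{ik}=\nu\sum_{z,z'}\langle\alpha_{iz},\gamma_{kz'}\rangle_{zz'}$. If $W_i$ lies before $W_k$, the renewal property at $x$ and at $y$ gives
\[
E[\xi_i\xi_k]=\nu\sum_{z,z'}\iint\alpha_{iz}(x)v_{zz'}(y-x)\gamma_{kz'}(y)\,dx\,dy,
\]
so $\Cov(\xi_i,\xi_k)=Q_{ik}$. If $W_k$ lies before $W_i$, then $Q_{ik}=0$. If the two meet, both $|\Cov(\xi_i,\xi_k)|$ and $|Q_{ik}|$ are at most $C(V_i+V_k)$. Therefore
\[
\Var\Big[\sum_i\xi_i\Big]\le2\nu\sum_{z,z'}\Big\langle\sum_i\alpha_{iz},\sum_k\gamma_{kz'}\Big\rangle_{zz'}+CM\sum_iV_i .
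\]
No point lies in more than $M$ windows, so each of the two sums of functions has squared norm at most $CM\sum_iV_i$. Now (\ref{eq:op}) proves (a).

\emph{Part (b).} Let $H(t)=P\{T_1>t\}$ for $t\ge0$, and $H(t)=0$ for $t<0$. For $s<t$, separate the cases in which $s$ and $t$ lie in the same on period or in different ones:
\[
E[Z(s)Z(t)]=\nu\int_{t-s}^\infty H+\nu\iint_{x<y}H(x-s)v_{01}(y-x)H(t-y)\,dx\,dy .
\]
Subtracting $u^2=\nu^2(\int H)^2$ gives
\[
\Cov(Z(s),Z(t))=\nu\langle H(\cdot-s),H(t-\cdot)\rangle_{01}+O\Big(\int_{(t-s)/2}^\infty H\Big).
\]
Sum over pairs of the sample times $s_1<\dots<s_n$. The remainders total at most $CnE[T_1^2]$. The bracket vanishes for $t\le s$, so the brackets add up to
\[
\Big\langle\sum_iH(\cdot-s_i),\sum_kH(s_k-\cdot)\Big\rangle_{01},
\]
in which both functions may be restricted to $[s_1,s_n]$. Each is bounded by $1+E[T_1]$ and has integral at most $nE[T_1]$. By (\ref{eq:op}) the bracket is at most $Cn$. So the sum of the samples has variance at most $Cn$, which proves (b).\hfill$\blacksquare$

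\section{Proof of Lemma \ref{lem:beta}}\label{app:beta}

For $\beta=0$ we have $\rho_1=(m-1)h^{-1}e^{-x/h}$ and $\rho_2=(m-2)h^{-2}e^{-(x+y)/h}$. This gives (a) and (b). Part (c) holds because terms with no interval in common are independent.

For $\beta>0$ we use the log-concavity of the ordered ensemble, as in \cite{BKM,Johnston,Nik}. Rescale so that $h=1$, and put $S(x)=\frac m\pi\sin\frac{\pi x}m$. On $(0,m)$ we have $S(x)\le x$ and $(\ln S)''(x)\le-x^{-2}$. Also $S(x)\ge2x/\pi$ for $x\le m/2$.

\emph{Parts (a) and (b).} View the points on a circle of length $m$. Let $X_1,X_2$ be the two gaps following a uniformly chosen point, and let $g$ be their joint density. By rotation invariance, $\rho_2(x,y)=(m-x-y)g(x,y)$. Write
\[
g(x,y)=[S(x)S(y)S(x+y)]^\beta\,r(x,y).
\]
For any $x_0\le x_1\le x_2$ with gaps $x,y$, the factor $r(x,y)$ is a normalizing constant times
\[
\int_{x_2<x_3<\dots<x_{m-1}<x_0+m}\ \prod_{k\ge3}\prod_{i<k}S(x_k-x_i)^\beta\,dx_3\cdots dx_{m-1}.
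\]
Marginals of log-concave functions are log-concave \cite{Prekopa}. So $r$ is log-concave, and so are the densities of $X_1$ and $X_2$.

Moreover, $r$ is nonincreasing in each argument. To see this, decrease the gaps while keeping $x_0+x_1+x_2$ fixed. Then $x_0$ rises and $x_2$ falls, so the domain grows and the new triple is majorized by the old one. As $\ln S$ is concave, $\sum_{i\le2}\ln S(x_k-x_i)$ does not decrease for any $k\ge3$.

Each $X_i$ has mean $1$. A positive log-concave variable with mean $1$ satisfies $P\{X\le t\}\le2t$ \cite[Prop.~2.2]{Johnston}. Together with Markov's inequality this gives
\[
P\{X_1,X_2\in[\tfrac1{16},8]\}\ge\tfrac12.
\]
Monotonicity then gives $r(\frac1{16},\frac1{16})\ge c$. Since $g$ has mass at most $1$ on $[0,\frac1{32}]^2$, it also gives $r(\frac1{32},\frac1{32})\le C$. By log-concavity,
\[
r(0,0)\le r(\tfrac1{32},\tfrac1{32})^2\big/\,r(\tfrac1{16},\tfrac1{16})\le C .
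\]
So $\ln r$ is concave and bounded on $[0,\frac1{16}]^2$, uniformly in $m$. This proves (a) for $\rho_2$.

A concave function with oscillation at most $C$ on $[0,2x]$ has slopes at most $C/x$ in absolute value at $x$. This proves (b) for $\rho_2$. The same argument with two distinguished points in place of three gives (a) and (b) for $\rho_1$.

\emph{Part (c).} On the open simplex, $(\Delta_1,\dots,\Delta_{m-1})$ has a density $e^{-U}$ proportional to
\[
\Big(m-\sum_i\Delta_i\Big)\prod_{i<k}S(t_k-t_i)^\beta .
\]
Every factor is log-concave. Those with $k=i+1$ give $\nabla^2U\succeq\beta\operatorname{diag}(\Delta_i^{-2})$. The Brascamp--Lieb inequality \cite[Thm.~4.1]{BL} states that $\Var[\Phi]\le E[\nabla\Phi^\top(\nabla^2U)^{-1}\nabla\Phi]$ for such a density. Hence
\[
\Var[\Phi]\le\frac1\beta\,E\sum_i\Big(\Delta_i\frac{\partial\Phi}{\partial\Delta_i}\Big)^2.
\]
In the sums of part (c) each $\Delta_i$ appears in at most two terms, and the claim follows.\hfill$\blacksquare$

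\begin{thebibliography}{99}
\bibitem{LL} Q. Liang and M. Liu, ``Channel estimation for opportunistic spectrum access: uniform and random sensing,'' arXiv:1005.2544, 2010.
\bibitem{BSS} M. Brown, H. Solomon and M. A. Stephens, ``Estimation of parameters of zero-one processes by interval sampling,'' \emph{Operations Research}, vol. 25, 1977.
\bibitem{KS} H. Kim and K. G. Shin, ``Efficient discovery of spectrum opportunities with MAC-layer sensing in cognitive radio networks,'' \emph{IEEE Trans. Mobile Computing}, vol. 7, 2008.
\bibitem{TTZ} P. Tehrani, L. Tong and Q. Zhao, ``Asymptotically efficient multichannel estimation for opportunistic spectrum access,'' \emph{IEEE Trans. Signal Processing}, vol. 60, 2012.
\bibitem{Gabran} W. Gabran, C.-H. Liu, P. Pawe{\l}czak and D. Cabric, ``Primary user traffic estimation for dynamic spectrum access,'' \emph{IEEE J. Selected Areas in Communications}, vol. 31, 2013.
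\bibitem{Michel} J. Michel, ``Optimal adaptive sampling for a symmetric two-state continuous time Markov chain,'' \emph{Econometric Reviews}, vol. 39, 2020.
\bibitem{BWK} N. W. Barendregt, E. G. Webb and Z. P. Kilpatrick, ``Adaptive Bayesian inference of Markov transition rates,'' arXiv:2205.10371, 2022.
\bibitem{Sommers} J. Sommers, P. Barford, N. Duffield and A. Ron, ``Improving accuracy in end-to-end packet loss measurement,'' \emph{Proc. ACM SIGCOMM}, 2005.
\bibitem{Duval} C. Duval, ``Nonparametric estimation of a renewal reward process from discrete data,'' arXiv:1207.1611, 2012.
\bibitem{Heinrich} S. Heinrich, ``Multilevel Monte Carlo methods,'' in \emph{Large-Scale Scientific Computing}, Springer, 2001.
\bibitem{Giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, vol. 56, 2008.
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
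\bibitem{Hall} P. Hall, \emph{Introduction to the Theory of Coverage Processes}, Wiley, 1988.
\bibitem{BKM} J. Baslingker, M. Krishnapur and M. Madiman, ``Log-concavity in one-dimensional Coulomb gases and related ensembles,'' arXiv:2412.15116, 2024.
\bibitem{Johnston} S. G. G. Johnston, ``Log-concavity and concentration bounds for $\beta$-ensemble gaps,'' arXiv:2601.04869, 2026.
\bibitem{Nik} A. Nikeghbali, ``Independent random variables, individual eigenvalues and spacings in beta ensembles,'' arXiv:2612.45702, 2026.
\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Functional Analysis}, vol. 22, 1976.
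\end{thebibliography}

\end{document}
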